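# Self-Dual Problems in Non-Convex Optimisation and the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Contents**

1.1. Introduction
1.2. Preliminaries
2.1. An Obstruction on the Line
3.1. A Self-Duality Principle
3.2. The Construction on a Bounded Set
3.3. Extension to the Whole Space
4.1. Polynomials in Duality
4.2. The Rotating String and the Rotating Chain

## Abstract

Toland's principle associates with $G\circ\Lambda-F$, where $F$ and $G$ are convex, the dual functional $F^*\circ\Lambda^*-G^*$. We ask whether a prescribed functional with several wells can be its own dual. The double well $(u^2-1)^2$ cannot: two polynomials on the line which are in duality, and whose critical points are non-degenerate, have at most one critical point each.

The obstruction disappears when a square is added. Let $U$ be a $C^2$ functional on a Hilbert space which has a critical point, and whose Hessian is Lipschitz on bounded sets and tends to $+\infty$ at infinity. We prove that $U(u)+\frac12|v|^2$ is its own dual, for an explicit operator $\Lambda$. Hence there are self-dual polynomials with any number of wells in every dimension greater than one. In our planar examples $F$ cannot be chosen semi-algebraic.

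## 1.1. Introduction

The duality principle of TOLAND [12] was devised to explain a coincidence. Two explicit functionals were known to describe the heavy rotating chain, and they proved to have the form

$$G\circ\Lambda-F\qquad\text{and}\qquad F^*\circ\Lambda^*-G^*,\tag{1.1}$$

with $F$ and $G$ convex and $\Lambda$ a linear homeomorphism. In that example the two functionals came first and the convex pair was found afterwards.

The general theory runs in the opposite direction. It starts from $F$ and $G$ and identifies what the functionals (1.1) have in common. They share their infimum (TOLAND [12], SINGER [10]) and their critical values [12]. Under suitable hypotheses they also share their Morse theory and the homotopy types of their sublevel sets (ZHANG [14]).

These are necessary conditions for two given functionals to be in duality, and they all hold trivially if the two are equal. So it is natural to ask: *is a given functional dual to itself?* Self-dual functionals are easy to manufacture, since $F^*-F$ is one. The difficulty is to prescribe the functional. For convex data the problem is a Bellman equation of convex control, whose continuous-time form is treated by GOEBEL [6]. Our concern is with functionals which have several wells.

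A related question is whether such a problem and its dual can both be polynomials. Every polynomial is a difference of convex polynomials (see AHMADI & HALL [1]), but this does not help. If a convex $F$ and its polar are both polynomials, then $\det F''$ is constant, and $F$ is quadratic by the theorem of Jörgens, Calabi and POGORELOV [9].

In section 2.1 we find that on the line both questions have a negative answer for polynomials with several critical points, all non-degenerate. Duality would force a saddle connection for a polynomial map of the plane, which a theorem of USHIKI [13] excludes.

Section 3 contains the main result, which goes the other way. Let $U$ be a $C^2$ functional on a Hilbert space which has a critical point, and whose Hessian is Lipschitz on bounded sets and tends to $+\infty$ at infinity. Put

$$\Lambda(u,v)=(t^2u+\sqrt2\,t\,v,\;t\,u).$$

Then for every sufficiently large $t$ there are convex $F$ and $G$ such that

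$$(G\circ\Lambda-F)(u,v)=U(u)+\tfrac12|v|^2=(F^*\circ\Lambda^*-G^*)(u,v)$$

on the whole space. The critical points of $U$ may be degenerate, and infinite in number. We know of no earlier result which makes a general class of prescribed non-convex functionals self-dual.

The proof starts from an explicit solution which is *not* convex, that is, from a Legendre duality of the kind studied by EKELAND [4]. We keep a half-dimensional part of the graph of its gradient and attach stable fibres to it, as in invariant manifold theory [7]. We then show that the resulting set is the graph of the gradient of a convex functional. Two other ideas lie in the background. Doubling the variables to obtain a conservative or self-dual structure is familiar from BATEMAN [2] and, for convex Lagrangians, from GHOUSSOUB [5]. SPEIGHT & WARD [11] preserve connecting orbits in a discrete system by means of a first-order equation.

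In section 4.1 we deduce that non-degenerate polynomials with several wells can be in duality exactly when the dimension is at least two. We also show that in our planar examples $F$ is necessarily transcendental. Section 4.2 treats two problems from mechanics.

## 1.2. Preliminaries

All spaces are real Hilbert spaces, identified with their duals, and primes denote gradients and Hessians. The polar of $F$ is $F^*(p)=\sup_x\{\langle x,p\rangle-F(x)\}$.

Two functionals $J,\hat J:V\to\mathbb R$ are *in duality* if there are continuous convex $F,G:V\to\mathbb R$, with finite polars, such that

$$J=G-F,\qquad \hat J=F^*-G^*.$$

A functional $E$ is *self-dual with respect to* a linear homeomorphism $\Lambda$ of $V$ if both functionals in (1.1) equal $E$ for some such $F$ and $G$. Since $(G\circ\Lambda)^*\circ\Lambda^*=G^*$, this means that $E$ and $E\circ(\Lambda^*)^{-1}$ are in duality.

For functionals in duality, the definition of the polar gives

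$$p\in\partial F(x)\ \Rightarrow\ \hat J(p)\le J(x),\qquad x\in\partial G^*(p)\ \Rightarrow\ J(x)\le \hat J(p).\tag{1.2}$$

With any two $C^1$ functionals $J,\hat J$ we associate the homeomorphism $\Psi(x,p)=(x^+,p^+)$ of $V\times V$ given by

$$x^+=x-\hat J'(p),\qquad p^+=p-J'(x^+).\tag{1.3}$$

It is a composition of two shears. If the gradients are locally Lipschitz, each shear preserves the *action* $\oint\langle p,dx\rangle$ of a closed Lipschitz curve.

**Proposition 1.1.** *If the $C^1$ functionals $J$ and $\hat J$ are in duality, then the graph $\Gamma$ of $\partial F$ satisfies $\Psi\Gamma=\Gamma$.*

**Proof.** Comparison of directional derivatives gives $\partial G=\partial F+J'$ and $\partial F^*=\partial G^*+\hat J'$. Hence

$$p\in\partial F(x)\iff x^+\in\partial G^*(p)\iff p\in\partial G(x^+)\iff p^+\in\partial F(x^+).\qquad\square$$

On $\Gamma$ the map $\Psi$ is the DC algorithm of PHAM DINH & LE THI [8]. What matters here is that (1.3) involves neither $F$ nor $G$.

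We use two standard facts about monotone maps. First, $(x,p)\mapsto x+p$ is a homeomorphism of the graph of $\partial F$ onto $V$. Second, a locally Lipschitz, strongly monotone map $T$ on an open set has open image. For the latter, apply the contraction principle to $x\mapsto x-\tau(Tx-b)$ on a small ball, with $\tau>0$ small.

The following theorems are needed only for the negative results.

**Theorem 1.2** (USHIKI [13]). *Suppose that a diffeomorphism of $\mathbb R^2$ extends to a holomorphic automorphism of $\mathbb C^2$. Then no branch of the unstable curve of a hyperbolic saddle point is also a branch of the stable curve of a hyperbolic saddle point.*

**Theorem 1.3** (BEDFORD & SMILLIE [3, Proposition 4.2]). *If $P$ is a polynomial of degree at least two and $c\ne0$, then the map $(a,b)\mapsto(b,P(b)-ca)$ leaves no algebraic curve in $\mathbb C^2$ invariant.*

## 2.1. An Obstruction on the Line

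**Theorem 2.1.** *Let $J,\hat J:\mathbb R\to\mathbb R$ be restrictions of entire functions, all of whose real critical points are non-degenerate. If $J$ and $\hat J$ are in duality, then each has at most one real critical point.*

**Proof.** By symmetry it suffices to treat $J$. Let $J'(a)=0$ and $b\in\partial F(a)=\partial G(a)$. Then $J(a)=\hat J(b)$ by (1.2).

Suppose that $J''(a)>0$. The convex function $G(x)-bx=J(x)+(F(x)-bx)$ has a strict local minimum at $a$, so $\partial G^*(b)=\{a\}$. If $p$ is near $b$, then any $x\in\partial G^*(p)$ is near $a$, and

$$\hat J(p)\ge J(x)\ge J(a)=\hat J(b).$$

Thus $\hat J'(b)=0$ and $\hat J''(b)>0$. If $J''(a)<0$, we interchange $F$ and $G$ and obtain $\hat J'(b)=0$ and $\hat J''(b)<0$.

In either case $(a,b)$ is a fixed point of $\Psi$. The derivative of $\Psi$ there has determinant $1$ and trace $2+J''(a)\hat J''(b)>2$, so the point is a hyperbolic saddle. Every fixed point on $\Gamma$ arises in this way.

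Suppose that $J$ has two critical points. The set $\Gamma$ is homeomorphic to $\mathbb R$, and $\Psi|_\Gamma$ is a homeomorphism with at least two fixed points, all isolated. It is therefore increasing. On the arc between two consecutive fixed points, every orbit runs monotonically from one end to the other. This arc is an unstable branch of one saddle and a stable branch of the other. Since (1.3) defines an automorphism of $\mathbb C^2$, this contradicts Theorem 1.2. $\square$

**Corollary 2.2.** *The function $(u^2-1)^2$ on $\mathbb R$ is not self-dual with respect to any $\Lambda$.*

## 3.1. A Self-Duality Principle

Let $H$ be a Hilbert space. We make the following hypothesis on $U:H\to\mathbb R$.

**(H)** *$U$ is of class $C^2$ and has a critical point. Its Hessian is Lipschitz on bounded sets, and for each $K$ we have $U''(u)\ge KI$ whenever $|u|$ is sufficiently large.*

In finite dimensions the existence of a critical point follows from the other conditions.

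**Theorem 3.1.** *Suppose that $U$ satisfies* (H). *For all sufficiently large $t$, the functional*

$$E(u,v)=U(u)+\tfrac12|v|^2$$

*on $H\times H$ is self-dual with respect to $\Lambda_t(u,v)=(t^2u+\sqrt2\,t\,v,\ t\,u)$. The functionals $F$ and $G$ may be taken of class $C^1$, with $F'$ Lipschitz and $G$ strongly convex.*

It is convenient to prove this in other coordinates. Let $V=H\times H$, write $x=(u,y)$ and $p=(z,w)$, and put $W=\varepsilon U$.

**Theorem 3.2.** *Suppose that $U$ satisfies* (H). *For all sufficiently small $\varepsilon>0$, the functionals*

$$J(u,y)=W(u)+\tfrac14|y-u|^2,\qquad \hat J(z,w)=W(w)+\tfrac12|z|^2\tag{3.1}$$

*are in duality, by means of a $C^1$ pair $F_0,G_0$ with $F_0'$ Lipschitz and $G_0$ strongly convex.*

**Proof of Theorem 3.1 from Theorem 3.2.** Let $\varepsilon=t^{-2}$ and

$$L_1(u,v)=(u,\,u+\sqrt{2\varepsilon}\,v),\qquad L_2(u,v)=(\sqrt\varepsilon\,v,\,u).$$

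Then $J\circ L_1=\hat J\circ L_2=\varepsilon E$, and $\langle L_1a,L_2b\rangle=\varepsilon\langle\Lambda_ta,b\rangle$ for $a,b\in V$. Define $F$ and $G$ by

$$F=\varepsilon^{-1}F_0\circ L_1,\qquad G\circ\Lambda_t=\varepsilon^{-1}G_0\circ L_1.$$

Their polars satisfy $F^*\circ\Lambda_t^*=\varepsilon^{-1}F_0^*\circ L_2$ and $G^*=\varepsilon^{-1}G_0^*\circ L_2$. So both functionals (1.1) equal $E$. $\square$

The rest of section 3 proves Theorem 3.2. Replacing $F,G$ by

$$F(\cdot-x_0)+\langle\cdot,p_0\rangle,\qquad G(\cdot-x_0)+\langle\cdot,p_0\rangle+c$$

replaces $J,\hat J$ by $J(\cdot-x_0)+c$ and $\hat J(\cdot-p_0)+c$. We may therefore assume that $U(0)=0$ and $U'(0)=0$.

Choose $\rho\ge1$ with $U''\ge-\rho I$ everywhere, and $R\ge1$ with $U''(u)\ge92\rho I$ for $|u|\ge R/2$. If a segment has an end-point of norm at least $R$, then at least a third of it lies outside the ball of radius $R/2$. Hence

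$$\langle U'(u)-U'(\bar u),u-\bar u\rangle\ge
\begin{cases}-\rho\,|u-\bar u|^2&\text{for all }u,\bar u,\\ 30\rho\,|u-\bar u|^2&\text{if }|u|\ge R.\end{cases}\tag{3.2}$$

Fix $R_0=100R$ and $r=30R_0$. Constants denoted by $C$, or implied by $O(\varepsilon)$, depend only on $U$. We always assume that $24\rho\varepsilon\le1$.

For the functionals (3.1), the map $\Psi$ acts on $\zeta=(u,y,z,w)$ by

$$\begin{aligned}u^+&=u-z,& z^+&=z-W'(u^+)+\tfrac12(y^+-u^+),\\ y^+&=y-W'(w),& w^+&=w-\tfrac12(y^+-u^+).\end{aligned}\tag{3.3}$$

Along an orbit $\zeta_k=\Psi^k\zeta_0$ we therefore have

$$z_k=u_k-u_{k+1},\qquad y_k=u_k+2(w_{k-1}-w_k),\tag{3.4}$$

$$\begin{aligned}W'(u_k)&=(u_{k-1}-2u_k+u_{k+1})+(w_{k-1}-w_k),\\ W'(w_k)&=2(w_{k-1}-2w_k+w_{k+1})+(u_k-u_{k+1}).\end{aligned}\tag{3.5}$$

The coefficients in (3.1) are chosen so that the two equations (3.5) coincide when $u_k=w_k$ for all $k$. Indeed, (3.3) shows that, whatever $W$ may be, the set

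$$X=\{w=u,\ \ y=u+z+W'(u)\}$$

is invariant, and that on it

$$u^+=u-z,\qquad z^+=2z-W'(u^+).\tag{3.6}$$

The set $X$ is the graph of the gradient of $\langle u,y\rangle-\frac12|u|^2-W(u)$, so closed curves in $X$ have zero action. This functional is the non-convex solution mentioned in the introduction.

## 3.2. The Construction on a Bounded Set

For two points of $V\times V$ put

$$\mu(\zeta,\bar\zeta)=\langle x-\bar x,p-\bar p\rangle,\qquad \nu(\zeta,\bar\zeta)=\mu(\zeta,\bar\zeta)+\langle x-\bar x,J'(x)-J'(\bar x)\rangle.$$

These quantities will measure the monotonicity of $F_0'$ and $G_0'$.

**Lemma 3.3.** *For small $\varepsilon$ there is a closed set $\Sigma\subset V\times V$, containing $0$, with the following properties.*

(i) *$\Psi\Sigma\subset\Sigma^\circ\subset\Sigma$ for a set $\Sigma^\circ$ whose projection to the $x$-space is open.*

(ii) *$\mu(\zeta,\bar\zeta)\ge\frac18|\zeta-\bar\zeta|^2$ for $\zeta,\bar\zeta\in\Psi^{-2}\Sigma$.*

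(iii) *$\mu(\zeta,0)\ge50R_0^2$ for $\zeta\in\Sigma\setminus\Psi\Sigma$.*

(iv) *On the forward orbit of any point of $\Sigma$, the sequence $(3/2)^k|u_k-w_k|$ is bounded.*

(v) *Every closed Lipschitz curve in $\Sigma$ has zero action.*

**Proof.** Multiply $U$ by a smooth function of $|u|^2$ which has bounded support and equals $1$ for $|u|\le100r$. Denote the resulting objects by $\tilde W,\tilde\Psi,\tilde X$. Then $\tilde\Psi=A+B$, where $A$ is the linear map (3.3) with $W=0$. The map $B$ and its derivative are bounded and Lipschitz, with constants $O(\varepsilon)$.

The map $A$ acts on $H^4$ by a scalar $4\times4$ matrix of norm less than $3$. Its eigenvectors are:

- $(1,1,0,0)$ and $(0,0,0,1)$, with eigenvalue $1$;
- $(1,0,-1,1)$, with eigenvalue $2$;
- $e=(2,0,1,-1)$, with eigenvalue $\frac12$.

Let $\pi\zeta\in H$ be the coefficient of $e$ in $\zeta$, and let $\Pi\zeta=e\,\pi\zeta$.

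*Step 1: an invariant subset of $\tilde X$.* Let $\delta=O(\varepsilon)$ bound both $|\tilde W'|$ and its Lipschitz constant, and assume that $\delta\le\frac1{16}$. By (3.6), the subset $z=g(u)$ of $\tilde X$ is invariant if

$$g(q)=\tfrac12(\tilde W'+g)\big(q-g(q)\big)\qquad\text{for all }q\in H.\tag{3.7}$$

Consider the maps $g$ with $g(0)=0$, $|g|\le\delta$ and Lipschitz constant at most $2\delta$. The right side of (3.7) preserves this class, since $\frac32\delta(1+2\delta)\le2\delta$. It contracts the supremum distance by the factor $\frac12(1+3\delta)$. So (3.7) has a solution in the class, and the equation gives $|g-\tilde W'|\le3\delta^2$.

Put

$$\varphi(q)=q-g(q),\qquad M(q)=\big(q,\ q+g(q)+\tilde W'(q),\ g(q),\ q\big)\in\tilde X.$$

Then $\tilde\Psi\circ M=M\circ\varphi$. The map $\varphi$ is a homeomorphism of $H$, has Lipschitz constant at most $\frac98$, and moves points by at most $\delta$. For $R\le|q|\le r$, (3.2) gives

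$$|\varphi(q)|^2\le|q|^2-2\varepsilon+O(\varepsilon^2).$$

Hence $\varphi$ maps the closed ball of radius $r$ into the open ball.

*Step 2: the stable fibres.* For $\theta\in\{\frac23,\frac34\}$, let $\ell_\theta$ be the space of sequences in $H^4$ with $\|\xi\|_\theta=\sup_{k\ge0}\theta^{-k}|\xi_k|<\infty$. The operator

$$(\mathcal K\eta)_k=\sum_{0\le j<k}A^{k-1-j}\Pi\eta_j-\sum_{j\ge k}A^{k-1-j}(I-\Pi)\eta_j$$

is bounded on both spaces.

Given $q,\sigma\in H$, write $M_k=M(\varphi^kq)$. For $\xi\in\ell_{2/3}$, the sequence $M_k+\xi_k$ is an orbit of $\tilde\Psi$ with $\pi\xi_0=\sigma$ if and only if

$$\xi_k=2^{-k}e\sigma+(\mathcal K\eta)_k,\qquad \eta_k=B(M_k+\xi_k)-B(M_k).\tag{3.8}$$

For small $\varepsilon$ this is a contraction. It has a unique solution, and $\|\xi\|_{2/3}\le C|\sigma|$. Define

$$\Theta(q,\sigma)=M(q)+\xi_0,\qquad Q(s)=\{|q|\le s,\ |\sigma|\le s\}.$$

Note that $\Theta(0,0)=0$.

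For two parameter values in $Q(9r)$ we have

$$|\eta_k-\bar\eta_k|\le C\varepsilon\big(|\xi_k-\bar\xi_k|+|\xi_k|\,|M_k-\bar M_k|\big),\qquad |M_k-\bar M_k|\le C(\tfrac98)^k|q-\bar q|.$$

Since $\frac23\cdot\frac98=\frac34$, these inequalities and (3.8) yield

$$\|\xi-\bar\xi\|_{3/4}\le C\big(|q-\bar q|+|\sigma-\bar\sigma|\big),\qquad \|\eta-\bar\eta\|_{3/4}\le C\varepsilon\big(|q-\bar q|+|\sigma-\bar\sigma|\big).\tag{3.9}$$

Thus on $Q(9r)$ the map $\Theta$ differs from the linear map

$$\Theta_0(q,\sigma)=(q+2\sigma,\ q,\ \sigma,\ q-\sigma)$$

by a map with Lipschitz constant $O(\varepsilon)$. In particular $\Theta$ is bi-Lipschitz there, and $\tilde\Psi=\Psi$ on $\Theta Q(9r)$.

Uniqueness in (3.8) shows that

$$\tilde\Psi\,\Theta(q,\sigma)=\Theta(\varphi q,\sigma^+),\qquad |\sigma^+-\tfrac12\sigma|\le C\varepsilon|\sigma|,\tag{3.10}$$

for all $q$ and $\sigma$. Extending an orbit one step backwards shows likewise that $\tilde\Psi^{-1}\Theta(q,\sigma)=\Theta(\varphi^{-1}q,\sigma^-)$ for some $\sigma^-$. By (3.10), $|\sigma^-|\le3|\sigma|$. Consequently

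$$\Psi^{-1}\Theta Q(s)\subset\Theta Q(3s)\qquad\text{for }1\le s\le3r.\tag{3.11}$$

*Step 3: the properties.* Let $\Sigma=\Theta Q(r)$, which is closed, and let $\Sigma^\circ$ be the image of the interior of $Q(r)$.

The inclusions in (i) follow from (3.10) and Step 1. The $x$-component of $\Theta_0$ is an isomorphism, so the projection of $\Sigma^\circ$ is open by the Lipschitz inverse function theorem.

Next we compute

$$\mu(\Theta_0(q,\sigma),0)=|q|^2+2|\sigma|^2,\qquad |\Theta_0(q,\sigma)|^2\le7(|q|^2+|\sigma|^2).$$

For small $\varepsilon$ this gives the inequality in (ii) on $\Theta Q(9r)$, a set which contains $\Psi^{-2}\Sigma$ by (3.11).

Again by (3.11), a point of $\Sigma\setminus\Psi\Sigma$ has parameters outside $Q(r/3)$. For such a point $\mu(\zeta,0)\ge\frac12(r/3)^2=50R_0^2$, which is (iii).

Property (iv) holds because $u=w$ at each $M_k$.

Finally, take a closed Lipschitz curve in $\Sigma$. Its $k$-th image has the same action and has the form $M_k(s)+\xi_k(s)$. The curve $M_k$ lies in $\tilde X$ and so has zero action. By (3.9), both $M_k$ and $\xi_k$ have length at most a fixed multiple of $(\frac98)^k$, while $|\xi_k|\le C(\frac23)^k$. After an integration by parts, the remaining terms in the action are bounded by a fixed multiple of $(\frac34)^k$. Letting $k\to\infty$ proves (v). $\square$

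## 3.3. Extension to the Whole Space

We return to the original $W$ and put

$$\Gamma=\bigcup_{N\ge0}\Psi^{-N}\Sigma,$$

so that $\Psi\Gamma=\Gamma$. Far from the origin $\Psi$ is not close to a linear map. Moreover, a distant orbit may still have $u_k$ or $w_k$ in the region where $U$ is not convex. The next lemma shows that neither variable can stay there for long.

**Lemma 3.4.** *Let $\varepsilon$ be small and let $(\zeta_k)$ be an orbit in $\Gamma$. If $|\zeta_k|>R_0$, then one of $u_{k-1},u_k,u_{k+1}$ has norm greater than $R$, and so does one of $w_{k-1},w_k,w_{k+1}$.*

**Proof.** Put $d_k=u_k-w_k$. Subtraction in (3.5) gives

$$W'(u_k)-W'(w_k)=d_{k-1}-3d_k+2d_{k+1}.$$

Take the inner product with $d_k$. By (3.2) and $\varepsilon\rho\le\frac16$,

$$\tfrac{17}6|d_k|\le|d_{k-1}|+2|d_{k+1}|.$$

In terms of $\tau_k=|d_k|-\frac23|d_{k-1}|$, this says that $\tau_{k+1}\ge\frac34\tau_k$. A positive $\tau_k$ would therefore contradict Lemma 3.3(iv). Hence $|d_k|\le\frac23|d_{k-1}|$ for every $k\in\mathbb Z$, and so

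$$|d_k|\le2|d_{k-1}-d_k|,\qquad |d_k|\le3|d_k-d_{k+1}|.$$

Take $\varepsilon$ so small that $|W'|\le R$ on the ball of radius $R$.

Suppose that the three values of $u$ lie in this ball. Then (3.5) gives $|w_{k-1}-w_k|\le5R$, whence $|d_k|\le14R$. By (3.4), $|\zeta_k|\le29R$.

Suppose that the three values of $w$ lie in it. Then (3.5) gives $|u_k-u_{k+1}|\le9R$, whence $|d_k|\le33R$. By (3.4), $|\zeta_k|\le82R$.

In both cases $|\zeta_k|\le R_0$. $\square$

**Lemma 3.5.** *Let $N\ge3$, and let $(\zeta_k)$ be an orbit in $\Gamma$ with $|\zeta_k|>R_0$ for $0<k<N$. Let $(\bar\zeta_k)$ be any orbit. Denote differences between the orbits by a dot, and write $\mu_k=\mu(\zeta_k,\bar\zeta_k)$ and $\nu_k=\nu(\zeta_k,\bar\zeta_k)$. Then*

$$\mu_0\ge\mu_N+|\dot z_0|^2+\varepsilon\sum_{k=0}^{N-1}|\dot w_k|^2,\qquad \nu_0\ge\mu_N+\tfrac\varepsilon3|\dot x_0|^2.\tag{3.12}$$

**Proof.** We begin with an elementary inequality. Let $\mathcal I$ be a finite interval of at least three integers. Let $c_k\in\{-\rho,30\rho\}$, with $c_k=30\rho$ at least once among any three consecutive indices of $\mathcal I$. We claim that for any vectors $v_k$,

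$$\varepsilon\sum_{\mathcal I}c_k|v_k|^2+D\ge\varepsilon\sum_{\mathcal I}|v_k|^2,\qquad\text{where } D=\sum_{k,\,k+1\in\mathcal I}|v_k-v_{k+1}|^2.\tag{3.13}$$

Let $S=\sum_{\mathcal I}|v_k|^2$, and let $S_+$ be the part of this sum where $c_k>0$. Each $v_k$ is the sum of a vector counted in $S_+$, at most two places away, and at most two increments. Each such vector is used at most five times, and each increment at most four times. Thus $S\le15S_++12D$, and

$$\sum_{\mathcal I}c_k|v_k|^2\ge30\rho S_+-\rho S\ge S-24\rho D.$$

Since $24\rho\varepsilon\le1$, (3.13) follows.

Put $a_k=30\rho$ if $|u_k|>R$ and $a_k=-\rho$ otherwise. Define $b_k$ in the same way from $w_k$. By (1.3),

$$\mu_k-\mu_{k+1}=\langle\hat J'(p_k)-\hat J'(\bar p_k),\dot p_k\rangle+\langle J'(x_{k+1})-J'(\bar x_{k+1}),\dot x_{k+1}\rangle.$$

Summing, and using (3.2) and (3.4), we get

$$\mu_0-\mu_N\ge\sum_{k=0}^{N-1}\Big\{\varepsilon b_k|\dot w_k|^2+2|\dot w_k-\dot w_{k+1}|^2\Big\}+\sum_{k=1}^{N}\Big\{\varepsilon a_k|\dot u_k|^2+|\dot u_{k-1}-\dot u_k|^2\Big\}.$$

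Lemma 3.4 allows us to apply (3.13) to $\dot w$ on $[0,N-1]$ and to $\dot u$ on $[1,N]$. The term $|\dot u_0-\dot u_1|^2=|\dot z_0|^2$ is left over. This proves the first inequality in (3.12).

For the second, add

$$\nu_0-\mu_0\ge\varepsilon a_0|\dot u_0|^2+\tfrac12|\dot y_0-\dot u_0|^2,$$

and apply (3.13) to $\dot u$ on $[0,N]$ instead. This gives

$$\nu_0-\mu_N\ge\varepsilon|\dot u_0|^2+\tfrac12|\dot y_0-\dot u_0|^2\ge\tfrac\varepsilon3|\dot x_0|^2.\qquad\square$$

**Proof of Theorem 3.2.** The *entry time* of $\zeta_0\in\Gamma$ is the least $N\ge0$ with $\zeta_N\in\Sigma$.

*Step 1: every point of $\Gamma\setminus\Sigma$ has norm greater than $R_0$.* Suppose that $|\zeta_0|\le R_0$ and that the entry time is $N\ge1$. By moving forward along the orbit we may assume that $|\zeta_k|>R_0$ for $0<k<N$. Since $\zeta_N\in\Sigma\setminus\Psi\Sigma$, we have $\mu(\zeta_N,0)\ge50R_0^2$.

If $N\ge3$, Lemma 3.5 with $\bar\zeta_k=0$ gives $\mu(\zeta_N,0)\le\mu(\zeta_0,0)\le R_0^2$. If $N\le2$, then $|\zeta_N|\le9R_0$ for small $\varepsilon$, because $\|A\|<3$. In that case $\mu(\zeta_N,0)\le\frac12|\zeta_N|^2<41R_0^2$. Either way we have a contradiction.

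*Step 2: monotonicity.* We claim that for all $\zeta,\bar\zeta\in\Gamma$,

$$\mu(\zeta,\bar\zeta)\ge\varepsilon|p-\bar p|^2,\qquad \nu(\zeta,\bar\zeta)\ge\tfrac\varepsilon3|x-\bar x|^2.\tag{3.14}$$

Let $N$ be the larger of the two entry times, say that of $\zeta$. If $N\le2$, use Lemma 3.3(ii), together with $\nu\ge\mu-\varepsilon\rho|x-\bar x|^2$ and $24\rho\varepsilon\le1$. If $N\ge3$, Step 1 shows that Lemma 3.5 applies, and $\mu_N\ge0$ by Lemma 3.3(ii).

*Step 3: $\Gamma$ is closed.* Let $\zeta_0\in\Gamma$ have entry time $N\ge3$. Comparison with the zero orbit, using Lemmas 3.4 and 3.5, gives

$$|\zeta_0|^2\ge\varepsilon\sum_{k=0}^{N-1}|w_k|^2\ge\varepsilon\lfloor N/3\rfloor.$$

So each bounded subset of $\Gamma$ lies in one of the closed sets $\Psi^{-N}\Sigma$, and $\Gamma$ is closed. It also follows, from Lemma 3.3(v), that every closed Lipschitz curve in $\Gamma$ has zero action.

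*Step 4: $\Gamma$ is a graph over all of $V$.* By (3.14), $\Gamma$ is the graph of a monotone map $f$ with Lipschitz constant at most $1/\varepsilon$. Its domain $\Omega$ is closed, by Step 3.

Now $\Omega$ is the union of the $x$-projections $\Omega_N$ of the sets $\Psi^{-N}\Sigma^\circ$, and $\Omega_0$ is open. Suppose that $\Omega_N$ is open. On $\Omega_N$ the map $T_1=f+J'$ is locally Lipschitz, and it is strongly monotone by the second inequality in (3.14). So $T_1\Omega_N$ is open and $T_1^{-1}$ is Lipschitz.

Define $T_2=T_1^{-1}+\hat J'$ on $T_1\Omega_N$. By (1.3), the points $(T_2p,p)$ make up $\Psi^{-N-1}\Sigma^\circ$. The first inequality in (3.14) shows that $T_2$ is strongly monotone, and hence its image $\Omega_{N+1}$ is open.

Thus $\Omega$ is open, closed and non-empty, and so $\Omega=V$.

*Step 5: the convex pair.* Since closed curves in $\Gamma$ have zero action, $f=F_0'$ for some $F_0$ with $F_0(0)=0$. Put $G_0=F_0+J$. By (3.14), $F_0$ is convex and $G_0$ is strongly convex. In particular $G_0^*$ is finite and of class $C^1$, with gradient $(G_0')^{-1}$.

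The invariance of $\Gamma$ now gives

$$x\in\partial F_0^*(p)\iff\Psi(x,p)\in\Gamma\iff p=G_0'(x^+)\iff x=(G_0^*+\hat J)'(p).$$

So $F_0^*$ is finite everywhere, and integration along lines shows that $F_0^*-G_0^*-\hat J$ is constant. All three terms vanish at $0$, because $F_0$, $G_0$ and their gradients do. Therefore $F_0^*-G_0^*=\hat J$. $\square$

## 4.1. Polynomials in Duality

A polynomial on $\mathbb R^m$ of degree at least four satisfies (H) if its leading form has positive definite Hessian away from the origin. This covers $|u|^{2d}$, $d\ge2$, plus arbitrary terms of lower degree. It also covers every coercive polynomial of degree at least four in one variable. Thus $(u^2-1)^2+\frac12v^2$ is self-dual, although $(u^2-1)^2$ is not.

**Theorem 4.1.** *Let $k\ge2$ and $n\ge1$. There exist two coercive polynomials on $\mathbb R^n$ which are in duality, have only non-degenerate critical points, and have exactly $k$ local minima each, if and only if $n\ge2$. For $n\ge2$ there is a self-dual polynomial with these properties.*

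**Proof.** Theorem 2.1 excludes $n=1$. For $n=2$, apply Theorem 3.1 with $U'(u)=\prod_{j=1}^{2k-1}(u-j)$.

For $n>2$, take the direct sum with $n-2$ copies of $\frac12s^2$. This function is self-dual, with $\Lambda=1$, $F=\frac12\theta s^2$ and $G=F^*$, where $\theta>0$ and $\theta^{-1}-\theta=1$. $\square$

The planar examples cannot be obtained by an algebraic computation of polars.

**Theorem 4.2.** *Let $U$ be a coercive polynomial on $\mathbb R$, of degree at least four, whose global minimisers are non-degenerate. Let $\varepsilon>0$. If $F$ and $G$ put the functionals* (3.1) *in duality, then $F$ is not semi-algebraic.*

**Proof.** Let $\Gamma$ be the graph of $\partial F$, and let $q$ be the largest global minimiser of $U$. By (1.2), $\partial F$ carries minimisers of $J$ to minimisers of $\hat J$, and $\partial G^*$ does the reverse. Also $\partial F=\partial G$ at a minimiser of $J$. Hence $\Gamma$ contains points $(q,q,0,q_1)$ and $(q_2,q_2,0,q)$ with $q_1,q_2\le q$.

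Monotonicity gives $(q-q_2)(q_1-q)\ge0$, so one of the two factors vanishes. Therefore $\Gamma$ contains the fixed point $(q,q,0,q)$. We translate it to the origin.

In the coordinates $(a,b)=(u,u-z)$, the restriction (3.6) of $\Psi$ to $X$ is

$$(a,b)\mapsto\big(b,\ W'(b)+3b-2a\big).\tag{4.1}$$

Since $W''(0)>0$, its multipliers at the origin satisfy $0<t_1<1<t_2$ and $t_1t_2=2$. As $\Psi$ is symplectic, its other two multipliers are $1/t_1$ and $1/t_2$. So the origin is hyperbolic for $\Psi$, with a two-dimensional stable manifold.

The Hessians of $J$ and $\hat J$ are positive definite at the origin. Hence, for some $c>0$ and all small $\zeta$,

$$\mu(\zeta,0)-\mu(\Psi\zeta,0)=\langle p,\hat J'(p)\rangle+\langle x^+,J'(x^+)\rangle\ge c|\Psi\zeta|^2.$$

On $\Gamma$ we have $\mu(\cdot,0)\ge0$. By induction, an orbit in $\Gamma$ which starts near the origin stays near it and satisfies $c\sum_{k\ge1}|\zeta_k|^2\le\mu(\zeta_0,0)$. Thus, near the origin, $\Gamma$ is contained in the local stable manifold. Both are topological surfaces, so they coincide there by invariance of domain.

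It follows that the germ of $\Gamma\cap X$ at the origin is the local stable curve of (4.1). If $F$ were semi-algebraic, this germ would be semi-algebraic too. Its Zariski closure would then be an algebraic curve invariant under (4.1), contrary to Theorem 1.3. $\square$

We have not decided whether Theorem 2.1 holds for degenerate critical points, nor whether fewer added variables suffice in Theorem 3.1 when $\dim H>1$.

## 4.2. The Rotating String and the Rotating Chain

Consider an elastic string with fixed ends, rotating with angular speed $\sqrt\lambda$. In Kirchhoff's approximation, with normalised constants, its energy is

$$U(u)=\tfrac12|u|^2+\tfrac14|u|^4-\frac\lambda2\int_0^1u(s)^2\,ds,\qquad |u|^2=\int_0^1u'(s)^2\,ds,$$

on $H=W_0^{1,2}(0,1)$. Besides the straight configuration, there is a pair of steady states for each $n\ge1$ with $n^2\pi^2<\lambda$.

**Theorem 4.3.** *For each $\lambda>0$, the functional $U(u)+\frac12|v|^2$ is self-dual with respect to $\Lambda_t$ for all sufficiently large $t$.*

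**Proof.** The functional $U$ is a continuous polynomial with $U'(0)=0$ and $U''(u)\ge(1+|u|^2-\lambda\pi^{-2})I$. So (H) holds. $\square$

For the heavy chain, let $H=\{u\in W^{1,2}(0,1):u(0)=0\}$ with the same norm. The functional considered in [12] is

$$E_2(u)=\int_0^1\Big\{\frac{u'(s)^2}{2\lambda}-\big(u(s)^2+s^2\big)^{1/2}\Big\}ds.$$

Its Hessian is bounded, so it must be modified outside a ball before Theorem 3.1 applies.

**Theorem 4.4.** *Let $L>\lambda>0$ and $U(u)=E_2(u)+(|u|^2-L^2)_+^3$. Then $U=E_2$ for $|u|\le L$, and the two functionals have the same critical points. The functional $U(u)+\frac12|v|^2$ is self-dual with respect to $\Lambda_t$ for all sufficiently large $t$.*

**Proof.** The second and third derivatives of $\xi\mapsto(\xi^2+s^2)^{1/2}$ are bounded by $s^{-1}$ and $3s^{-2}$ respectively. Also $|h(s)|\le\sqrt s\,|h|$ for $h\in H$. Hence $E_2$ is of class $C^2$, with a bounded and Lipschitz Hessian.

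The Hessian of the added term is Lipschitz on bounded sets and is at least $6(|u|^2-L^2)_+^2I$. Since $U'(0)=0$, hypothesis (H) holds.

Finally, $\langle E_2'(u),u\rangle\ge\lambda^{-1}|u|^2-|u|>0$ for $|u|>\lambda$, and the added term is radially non-decreasing. So neither functional has a critical point with $|u|>\lambda$. $\square$

## References

1. AHMADI, A. A., & HALL, G., "DC decomposition of nonconvex polynomials with algebraic techniques", Math. Program., **169**, 69–94 (2018).
2. BATEMAN, H., "On dissipative systems and related variational principles", Phys. Rev., **38**, 815–819 (1931).
3. BEDFORD, E., & SMILLIE, J., "Polynomial diffeomorphisms of $\mathbb C^2$: currents, equilibrium measure and hyperbolicity", Invent. Math., **103**, 69–99 (1991).
4. EKELAND, I., "Legendre duality in nonconvex optimization and calculus of variations", SIAM J. Control Optim., **15**, 905–934 (1977).
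5. GHOUSSOUB, N., "Self-dual Partial Differential Systems and Their Variational Principles", Springer, New York, 2009.
6. GOEBEL, R., "Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations", Trans. Amer. Math. Soc., **357**, 2187–2203 (2005).
7. HIRSCH, M. W., PUGH, C. C., & SHUB, M., "Invariant Manifolds", Lecture Notes in Mathematics 583, Springer, 1977.
8. PHAM DINH, T., & LE THI, H. A., "Convex analysis approach to d.c. programming: theory, algorithms and applications", Acta Math. Vietnam., **22**, 289–355 (1997).
9. POGORELOV, A. V., "On the improper convex affine hyperspheres", Geom. Dedicata, **1**, 33–46 (1972).
10. SINGER, I., "A Fenchel–Rockafellar type duality theorem for maximization", Bull. Austral. Math. Soc., **20**, 193–198 (1979).
11. SPEIGHT, J. M., & WARD, R. S., "Kink dynamics in a novel discrete sine-Gordon system", Nonlinearity, **7**, 475–484 (1994).
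12. TOLAND, J. F., "A duality principle for non-convex optimisation and the calculus of variations", Arch. Rational Mech. Anal., **71**, 41–61 (1979).
13. USHIKI, S., "Sur les liaisons-cols des systèmes dynamiques analytiques", C. R. Acad. Sci. Paris, **291**, 447–449 (1980).
14. ZHANG, D., "Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants", arXiv:2606.27004 (2026).
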